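\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Sketching for Latent Dirichlet-Categorical Models\\ with Doubly Logarithmic Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tassarotti, Tristan and Wick proved that if an MCMC algorithm keeps its counts in count-min
sketches with approximate counters, its equilibrium converges to the exact one as the sketch
error tends to zero. The corpus is fixed in that limit, so the counters end up saving no
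memory. We prove a non-asymptotic version that depends only logarithmically on the corpus size
$N$. For blocked Gibbs sampling and stochastic EM on a class of models that includes LDA, the
Wasserstein distance between the equilibria is at most $d(T)+Cl^2T^4(b-1)^{1/6}\log N$ for
every $T$. Here $b$ is the counter base, $l$ is the number of hash functions, and $d(T)$ is the
distance of the exact chain from equilibrium after $T$ sweeps. No contraction is assumed.
Consequently, if the exact chain mixes in $T$ sweeps, counters of $O(\log\log N+\log T)$ bits
preserve its equilibrium. We also show that the $\log T$ term is necessary.
\end{abstract}

\section{Introduction}

Many scalable MCMC algorithms replace an exact transition by a cheaper one, and must then
account for the change in the equilibrium. For topic models and their relatives, one of the
main costs is the memory for a $K\times V$ matrix that counts how often each of $V$ words is
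assigned to each of $K$ components. \citet{TTW} proposed storing this matrix in count-min
sketches \citep{CM} whose cells are approximate counters \citep{Morris,Flajolet}. The sketch
has parameters $\psi=(b,l,w)$: the counter base, the number of hash functions, and their range.
Their main theorem concerns a Feller chain on a compact space with a unique equilibrium $\mu$.
It states that the sketched equilibrium $\mu_\psi$ converges weakly to $\mu$ when $b\to1$ and
$w\to\infty$ with $l$ bounded.

That theorem gives no rate, and it holds the number of tokens $N$ fixed. An approximate counter
saves more than a bounded number of bits only when $N(b-1)$ is large, whereas their limit has
$N(b-1)\to0$. The theorem therefore leaves open whether counters that save memory can give the
right equilibrium.

General perturbation bounds do not settle this. One family multiplies a one-step error by a
mixing or relaxation time \citep{Mitrophanov,NR}. \citet{LSZ} recently reduced the factor to a
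square root for Gibbs samplers satisfying an entropy factorization inequality. To certify total
variation accuracy, these results need a one-step error that is small in total variation or a
stronger sense. But the counters add relative noise of size $\sqrt{b-1}$, and when $N(b-1)$ is
large this swamps the $N^{-1/2}$ fluctuations of the exact sampler. A second family works in
Wasserstein distance and tolerates such noise, but assumes that the exact chain contracts
distances \citep{RS}. Topic models have saddle points near which trajectories separate
exponentially. Deriving contraction from a total variation mixing time costs a factor of $N$,
the ratio of the largest to the smallest distance between count matrices.

In this paper we show that mixing is enough, by using the randomness of the counters. The
sketched chain in equilibrium spends nearly all its time close to fixed points of the EM map.
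Its noise keeps it away from the unstable ones. Near the others, the exact chain cannot move
far in a polynomial number of sweeps. If the exact chain mixes within that time, the two
equilibria must be close.

That noise drives an algorithm away from unstable points is an old idea
\citep{Pemantle,BD}. It has been developed for invariant measures \citep{FP} and made
quantitative for optimization \citep{Jin}, and our expansion along an unstable direction is in
the spirit of \citet{BD}. What is new here is its use to compare two equilibria, with constants
polynomial in the mixing time. The argument must also handle discrete, biased noise that
degenerates on the boundary of the simplex.

\paragraph{Contribution}
\begin{enumerate}
\item We show that the bias of the combined sketch varies slowly with the count, and that its
error is not concentrated (\S\ref{sec:analysis}).
\item We bound the distance between the sketched and exact equilibria, for all corpus sizes and
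all three update rules of \citet{TTW} (Theorem~\ref{thm:main}). It follows that counters of
$O(\log\log N+\log T)$ bits suffice when the exact chain mixes in $T$ sweeps. For likelihoods
without spurious local maxima we also remove the mixing hypothesis (\S\ref{sec:conv}).
\item We show that polynomial dependence on $T$ is unavoidable. On the running example of
\citet{TTW}, the sketched equilibrium is wrong whenever $b\to1$ and $N(b-1)\to\infty$
(\S\ref{sec:lower}).
\end{enumerate}

The main theorem is about samplers that redraw each document's latent variables as one block,
and its constant grows as the rarest word becomes rarer. The saving it certifies comes from the
counters: we take the hash range large enough that collisions seldom matter. A simpler total
variation bound (Theorem~\ref{thm:tv}) covers the two example samplers of \citet{TTW} as they
describe them.

\section{Sketching for Latent Dirichlet-Categorical Models}\label{sec:setup}

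Document $j$ has a latent variable $z_j$ in a finite set, with weights $a_j(z_j)>0$. Each value
of $z_j$ gives a $K\times V$ matrix $c_j(z_j)$ of counts with total $L_j\le L$. Put
$N=\sum_jL_j\ge3$ and $c(z)=\sum_jc_j(z_j)$. We index matrix entries by $i=(k,v)$ and write
$\theta^c=\prod_i\theta_i^{c_i}$. The rows of the parameter $\theta$ have independent symmetric
Dirichlet$(\alpha)$ priors, and given $\theta$ and the data,
\[
\Pr(z\mid\theta)\propto\prod_j a_j(z_j)\,\theta^{c_j(z_j)} .
\]
A sweep starts from $z$, with $c=c(z)$, and forms a matrix $G$. Stochastic EM (SEM) takes
$G_i=\alpha+c_i$, and the Gibbs sampler takes independent $G_i\sim\mathrm{Gamma}(\alpha+c_i)$.
The sweep normalizes the rows of $G$ to get $\theta$, and draws the next state from
$\Pr(\cdot\mid\theta)$. We write $P$ for this kernel. The sketched chain uses the estimate $Q$
returned by the sketch in place of $c$. Both chains have positive transition probabilities, so
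they have unique equilibria $\mu$ and $\mu_\psi$.

We compare laws of $z$ through their normalized counts:
\[
W(\rho,\rho')=\inf\E\norm{c(z)-c(z')}_1/N ,
\]
where the infimum is over couplings. Note that $W(\rho,\rho')\le2\norm{\rho-\rho'}_{\TV}$. Let
$d(T)=\sup_\rho W(\rho P^T,\mu)$. If the model is invariant under relabeling the components,
then so is $\mu_\psi$. In that case we take the supremum only over label-invariant $\rho$, so
label switching plays no part in $d(T)$.

\subsection{Sketch 1: count-min sketch}

Each row of $c$ is stored in an $l\times w$ array. There are $l$ independent hash functions,
each of which makes two given words collide with probability at most $1/w$. They assign $l$
cells to each word. Inserting a word increments its cells, and a query returns the smallest of
their values. As in the kernel analyzed by \citet{TTW}, the sketch is rebuilt with fresh
randomness in each sweep.

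\subsection{Sketch 2: approximate counting}

Let $1<b\le2$ and $\eta=b-1$. A counter starts at $0$, and an increment moves it from $x$ to
$x+1$ with probability $b^{-x}$. It is read as $\phi(x)=(b^x-1)/\eta$. If $X_n$ is its value
after $n$ increments, then $Z_n=\phi(X_n)-n$ is a martingale. Its next step has conditional
variance $\eta\phi(X_n)$, so $\E Z_n^2=\eta n(n-1)/2$.

There are three rules for updating the $l$ cells of a word. With \emph{independent} counters,
each cell uses its own coin. With \emph{correlated} counters, one uniform variable $r$ is
drawn, and a cell at $x$ moves if $r<b^{-x}$. \emph{Conservative} update is the correlated rule
applied only to the cells that attain the minimum \citep{PF}.

\section{Combined Sketching: Collisions and Noise}\label{sec:analysis}

We first separate the two sources of error. Let $Q^\circ(n)$ be the minimum of $l_0$
independent copies of $\phi(X_n)$, where $l_0=l$ for independent counters and $l_0=1$ for the
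other two rules. The \emph{ideal sketch} returns independent entries distributed as
$Q^\circ(c_i)$. Throughout, $\delta$ denotes an upper bound, valid for every $z$, on the total
variation distance between the outputs of the actual and the ideal sketch.

\begin{lemma}\label{lem:coll}
We may take $\delta=KlV^2/w$ for independent counters, and $\delta=KV(V/w)^l$ for the other two
rules. Stopping each counter once its reading reaches $2N$ adds at most $\eta/2$ to $\delta$,
and a counter then occupies $\log_2\log N+\log_2(1/\eta)+O(1)$ bits.
\end{lemma}
\begin{proof}
With independent counters, the sketch is ideal if no two words collide. For the other rules we
use a coupling from \citet{TTW}. Give each word a private counter, driven by the uniform
variables drawn at its insertions. These counters are independent. By induction, every cell of
a word is at least its private counter, and a cell shared with no other word equals it. Indeed,
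a cell equal to the private counter is minimal, so under either rule the two move together. The
sketch is therefore ideal if every word has an unshared cell. This fails for a given word with
probability at most $(V/w)^l$.

Under each rule, a stopped cell equals the unstopped cell truncated at the stopping value. By
Chebyshev's inequality, some ideal entry exceeds $2N$ with probability at most
$\sum_i\eta c_i^2/(2N^2)\le\eta/2$. The stopping value is at most $1+\log_b(1+2N\eta)$.
\end{proof}

If the hash functions are drawn once and kept, the same proof shows that, with probability at
least $1-\delta$, the unstopped sketch is ideal in every sweep. The results below then apply
with $\delta=0$.

With independent counters, the bias $\beta(n)=\E Q^\circ(n)-n$ can be as large as the noise.
What saves the argument is that nearby counts have nearly the same bias.

\begin{lemma}\label{lem:noise}
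For integers $0\le m\le n$:
\begin{enumerate}
\item[(a)] $\beta(n)\le0$ and $\E(Q^\circ(n)-n)^2\le l\eta n^2/2$;
\item[(b)] $|\beta(n)-\beta(m)|\le\sqrt{l\eta n(n-m)}$;
\item[(c)] if $64l\sqrt\eta\le1$ and $n\sqrt\eta\ge64l$, then
$\E|Q^\circ(n)-x|\ge n\sqrt\eta/(48l)$ for every real $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Q^\circ(n)-n=\min_rZ_n^r$ for at most $l$ copies $Z^r$ of $Z$, which gives (a). For
(b), use $|\min_rZ_n^r-\min_rZ_m^r|^2\le\sum_r(Z_n^r-Z_m^r)^2$ and
$\E(Z_n-Z_m)^2\le\eta n(n-m)$.

For (c), let $S$ be the number of increments needed to reach $j+1$, where $j\ge1$. Then
$\Pr(X_n=j)=b^j\Pr(S=n+1)$. The variable $S$ is a sum of independent geometric variables, so it
is log-concave. Since $\phi(u)^2-\phi(u-1)^2\le2b^u\phi(u)$,
\[
\Var S=\sum_{u\le j}b^u(b^u-1)=\eta\sum_{u\le j}b^u\phi(u)\ge\eta\phi(j)^2/2 .
\]
Every atom of a discrete log-concave variable $S$ has mass at most $2/\sqrt{1+4\Var S}$
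\citep[Theorem 1.1]{BMM}. Hence $\Pr(X_n=j)\le3b^j/(n\sqrt\eta)$ when $\phi(j)\ge n/2$.

Put $h=n\sqrt\eta/(24l)$. As $b^j=\phi(j+1)-\phi(j)=1+\eta\phi(j)$, the sum of $b^j$ over those
$j$ with $\phi(j)\in[x-h,x+h]\cap[n/2,2n]$ is at most $2h+1+2\eta n$. Also
$\Pr(|Z_n|>n/2)\le2\eta$. Thus
\[
\Pr(|\phi(X_n)-x|\le h)\le\frac1{4l}+\frac3{n\sqrt\eta}+8\sqrt\eta\le\frac1{2l}.
\]
A union bound over the copies gives $\Pr(|Q^\circ(n)-x|>h)\ge1/2$.
\end{proof}

\section{Non-Asymptotic Convergence}\label{sec:conv}

Our aim is to show that the exact chain, started from $\mu_\psi$, hardly moves in $T$ sweeps.
Since $W(\mu_\psi P^T,\mu)\le d(T)$, this bounds $W(\mu_\psi,\mu)$. We call the chain that uses
the ideal sketch the \emph{ideal chain}. Over $s$ sweeps it can be coupled to agree with the
sketched chain, except with probability $s\delta$.

When $N\eta$ is small, the standard additivity of squared Hellinger distance is enough.

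\begin{theorem}\label{thm:tv}
Let $\chi=\max\{1+1/\alpha,\,4KVL\}$. For every $T\ge1$,
\[
\norm{\mu_\psi-\mu_\psi P^T}_{\TV}\le T\delta+\sqrt{\chi TNl\eta}.
\]
If $P^T$ contracts total variation distance by a factor $1/2$, then
$\norm{\mu_\psi-\mu}_{\TV}$ is at most twice this bound.
\end{theorem}
\begin{proof}
Let $H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$. It is jointly convex, does not
increase under a kernel, and is subadditive over independent coordinates and over the steps of
a chain. Also $\norm{\rho-\rho'}_{\TV}^2\le H^2\le\mathrm{KL}$. So it suffices to show that one
ideal sweep and one exact sweep from the same state have $H^2\le\chi Nl\eta$.

The Fisher information of $\mathrm{Gamma}(a)$ is at most $1/a+1/a^2$. Integrating in $a$ gives,
for $a,a'\ge\alpha$,
\begin{equation}\label{eq:gamma}
H^2(\mathrm{Gamma}(a),\mathrm{Gamma}(a'))\le(1+1/\alpha)(\sqrt a-\sqrt{a'})^2 .
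\end{equation}
Since $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/a$, Lemma~\ref{lem:noise}(a) settles the Gibbs case.

For SEM, condition on $Q$ and put $m=\max_i|Q_i-c_i|/(\alpha+c_i)$. If $m\le1/2$, each
$\log\theta_i$ changes by at most $4m$. The law of $z_j$ is then tilted by a function of
oscillation at most $8L_jm$, and by Hoeffding's lemma the divergence is at most $8L_j^2m^2$. So
$H^2\le8LNm^2$, which is also true if $m>1/2$. Finally, $\E m^2\le KVl\eta/2$.
\end{proof}

The proof is unchanged if the weights $a_j$ depend on unsketched parts of the previous state.
It thus gives a rate for the LDA and Pachinko samplers of \citet{TTW}, with the word counts
sketched. The rest of this section removes the factor $\sqrt N$.

\subsection{Regular models}

For a matrix $x$ with positive entries, let $x_k$ be its $k$th row sum and let $\theta(x)$ be
$x$ with its rows normalized. Define
\begin{gather*}
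\Phi(\theta)=\frac1N\sum_j\log\sum_{z_j}a_j(z_j)\theta^{c_j(z_j)},\qquad
\cL(x)=\Phi(\theta(x)),\\
F(x)=\frac{\E[c(z)\mid\theta(x)]}N,\qquad
R_{kv}(x)=\frac{(\partial_{kv}\Phi)(\theta(x))}{x_k}.
\end{gather*}
Thus $F$ is the EM map on normalized counts, and $F_i(x)=x_iR_i(x)$. From now on
$\norm\cdot$ is the Euclidean norm or the associated operator norm.

For $M\ge2$, we call a model \emph{$M$-regular} if $K,V,L,\alpha,1/\alpha\le M$, the entries of
$F$ are positive, and the following holds at every positive matrix within distance $2/M$ of the
range of $F$. The row sums are at least $1/M$, and $\cL$, each $R_i$, and their first and
second partial derivatives are at most $M$ in absolute value. Individual entries may be
arbitrarily small, and nothing is assumed about concavity. The examples in \S\ref{sec:examples}
are regular with $M$ independent of $N$.

Assume $M$-regularity. The letter $C$ denotes a quantity, varying from line to line, that is
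bounded by a fixed power of $M$. Let $U$ be the set of positive matrices within $1/M$ of the
range of $F$, and put $\Delta(x)=\norm{\theta(F(x))-\theta(x)}$.

As in \citet{DLR}, Jensen's inequality gives
\[
\cL(F(x))-\cL(x)\ge\sum_kF(x)_k\,\mathrm{KL}\big(\theta_k(F(x))\,\|\,\theta_k(x)\big).
\]
By Pinsker's inequality this is at least $\Delta(x)^2/(2M)$. In particular $\cL\le M$
everywhere, so $\bar\cL=\max\{\cL,-M-1\}$ is bounded. Differentiation gives
$x_{kv}\partial_{kv}\cL(x)=F(x)_k(\theta_{kv}(F(x))-\theta_{kv}(x))$. Since $\Delta^2\le2K$, we
obtain for all positive $x$
\begin{equation}\label{eq:em}
\bar\cL(F(x))\ge\bar\cL(x)+\Delta(x)^2/(2M),\qquad |x_i\partial_i\cL(x)|\le\Delta(x).
\end{equation}
Each map $A\in\{F,\theta,\bar\cL\}$ is bounded by $C$, and has two derivatives bounded by $C$
within $1/M$ of $U$. So for $x\in U$ and \emph{every} positive $y$,
\begin{equation}\label{eq:taylor}
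\norm{A(y)-A(x)}\le C\norm{y-x},\qquad
\norm{A(y)-A(x)-\nabla A(x)(y-x)}\le C\norm{y-x}^2 .
\end{equation}

Let $J=\nabla F(x)$, and let $D_x$ and $D_R$ be the diagonal matrices with entries $x_i$ and
$R_i(x)$. Then
\begin{equation}\label{eq:J}
J=D_R+D_x\nabla R(x).
\end{equation}

\begin{lemma}\label{lem:jac}
For $x\in U$, the eigenvalues of $J$ are real and nonnegative. Let $\Lambda(x)$ be the largest.
If $\lambda\ge\max\{1,\Lambda(x),\max_iR_i(x)\}$, then $\norm{J^s}\le C(s+1)\lambda^s$ for all
$s\ge0$.
\end{lemma}
\begin{proof}
The derivative of $F$ with respect to $\log\theta$ is
$\Sigma=\operatorname{Cov}(c\mid\theta)/N$. The derivative of $\log\theta$ with respect to $x$
is $D_x^{-1/2}\Pi D_x^{-1/2}$, where $\Pi$ is the orthogonal projection that removes the unit
vector $(\sqrt{\theta_{kv}})_v$ from each row $k$. Hence $J=D_x^{1/2}S\Pi D_x^{-1/2}$ with
$S=D_x^{-1/2}\Sigma D_x^{-1/2}$ positive semidefinite. Each $c_i$ is a sum of independent terms
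in $[0,L]$, so $S_{ii}\le LR_i$ and $\norm S\le C$.

The nonzero eigenvalues of $J$ are those of $\Pi S\Pi$, which proves the first claim. For
$u\ge1$ we have $J^uD_x=D_x^{1/2}S(\Pi S\Pi)^{u-1}\Pi D_x^{1/2}$. So
$\norm{J^uD_x}\le C\lambda^u$ for all $u\ge0$. By \eqref{eq:J} and telescoping,
\[
J^s=D_R^s+\sum_{u<s}J^uD_x\,\nabla R(x)\,D_R^{s-1-u},
\]
and the second claim follows.
\end{proof}

\subsection{Where the sketched equilibrium lies}

Run the ideal chain from $\mu_\psi$. In sweep $s$, let $p_s=(\alpha+c)/N$, $q_s=(\alpha+Q)/N$
and $g_s=G/N$. Put
\[
\nu=l\eta+\delta+1/N .
\]
The bounds below are trivial if $\nu>1$, so we assume $\nu\le1$. We have
$\E[g_s\mid q_s]=q_s$, and Lemma~\ref{lem:noise}(a) gives
\begin{align}
|\E[g_{s,i}\mid p_s]-p_{s,i}|&\le\sqrt{l\eta}\,p_{s,i},&
\E[(g_{s,i}-p_{s,i})^2\mid p_s]&\le l\eta p_{s,i}^2+p_{s,i}/N,\label{eq:n1}\\
\E[p_{s+1,i}\mid g_s]&=F_i(g_s)+\alpha/N,&
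\Var(p_{s+1,i}\mid g_s)&\le LF_i(g_s)/N.\label{eq:n2}
\end{align}
The exact chain satisfies the same relations with $\eta=0$.

We start by showing that the chain is usually near a fixed point.

\begin{lemma}\label{lem:slow}
We have $\Pr(p_0\notin U)\le C/N$ and $\E\norm{F(p_0)-p_0}^2\le C\nu$. Moreover,
$\E\max_{u\le s}\norm{p_u-p_0}^2\le Cs^2\nu$ for all $s$.
\end{lemma}
\begin{proof}
By stationarity $p_0$ is the result of a sweep, so the first bound follows from \eqref{eq:n2}
and Chebyshev's inequality. Next, \eqref{eq:em}, \eqref{eq:taylor}, \eqref{eq:n1} and
\eqref{eq:n2} give
\begin{align*}
\E\bar\cL(g_0)&\ge\E\bar\cL(p_0)-C\sqrt\nu\,\E\Delta(p_0)-C\nu,\\
\E\bar\cL(F(g_0))&\ge\E\bar\cL(g_0)+\E\Delta(g_0)^2/(2M),\\
\E\bar\cL(p_1)&\ge\E\bar\cL(F(g_0))-C/N .
\end{align*}
The laws of $p_1$ and $p_0$ are within $\delta$ in total variation, so
$\E\bar\cL(p_1)\le\E\bar\cL(p_0)+C\delta$. By \eqref{eq:taylor},
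$\E\Delta(p_0)^2\le2\E\Delta(g_0)^2+C\nu$. Together these give
$\E\Delta(p_0)^2\le C\sqrt\nu\,\E\Delta(p_0)+C\nu$, and hence $\E\Delta(p_0)^2\le C\nu$.

By \eqref{eq:taylor}--\eqref{eq:n2}, $\E\norm{p_1-F(p_0)}^2\le C\nu$. It follows that
$\E\norm{\theta(p_1)-\theta(p_0)}^2\le C\nu$. Rescaling the rows of $p_1$ to have the sums of
$p_0$ leaves $F(p_1)$ unchanged, so \eqref{eq:taylor} gives
$\E\norm{F(p_1)-F(p_0)}^2\le C\nu$. Thus $\E\norm{F(p_1)-p_1}^2\le C\nu$. Comparing laws once
more gives the second bound, and therefore $\E\norm{p_1-p_0}^2\le C\nu$.

Each step of the stationary sketched chain consequently has mean square at most $C\nu$. The
third bound holds for that chain by Cauchy--Schwarz. Coupling transfers it to the ideal chain
at a cost of $Cs\delta$.
\end{proof}

A fixed point can be unstable in two ways. In the first, some entry is tiny but grows
geometrically. The counter noise in such an entry is tiny too, so we rely on the growth itself.

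\begin{lemma}\label{lem:boundary}
For $0<\gamma\le1$,
\[
\Pr\big(p_0\in U,\ \max_iR_i(p_0)>1+\gamma\big)\le C\gamma^{-3}\sqrt\nu\,\log^2N .
\]
\end{lemma}
\begin{proof}
We may assume $\sqrt\nu\log^2N\le\gamma^3/C'$ with $C'$ a sufficiently large power of $M$,
since otherwise the bound is trivial. Fix $i$, and condition on $p_0\in U$ with
$R_i(p_0)>1+\gamma$. Put $\lambda=1+\gamma/2$, and choose $r=\gamma/C$ so that
$R_i\ge\lambda$ within distance $2r$ of $p_0$. Let $\tau$ be the first $s$ with
$\norm{p_s-p_0}>r$.

Condition on the chain up to $p_s$, where $s<\tau$. Write $n=Np_{s,i}\ge\alpha$ and
$G_i=Ng_{s,i}$. By \eqref{eq:n1}, the event $\mathcal E=\{\norm{g_s-p_s}\le r\}$ fails with
probability at most $\epsilon=C\nu/\gamma^2$, and we take $\epsilon\ge\nu$. Define
\[
Y=\one_{\mathcal E}\,\frac{\lambda}{R_i(g_s)}\,(Np_{s+1,i}-\alpha)\le Np_{s+1,i}.
\]
By \eqref{eq:n2}, given $g_s$, the variable $Y$ has mean $\lambda G_i\one_{\mathcal E}$ and
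variance at most $\lambda LG_i$. By \eqref{eq:n1}, $\E G_i\ge n(1-\sqrt\epsilon)$ and
$\E(G_i-n)^2\le\epsilon n^2+n$, so $\E G_i^2\le Cn^2$. Therefore
\[
\E Y\ge\lambda n-Cn\sqrt\epsilon,\qquad \E(Y-\lambda n)^2\le C(n+\epsilon n^2).
\]
For $A\ge1$, set $u=(Y-\lambda n)/(A+\lambda n)$. Then $1+u\ge1/(CN)$. Treating $u\ge-1/2$ and
$u<-1/2$ separately shows $\log(1+u)\ge u-Cu^2\log N$. Hence
\begin{align*}
\E\log\frac{A+Np_{s+1,i}}{A+n}
&\ge\log\frac{A+\lambda n}{A+n}+\E u-C\log N\,\E u^2\\
&\ge\frac n{A+\lambda n}\Big(\frac\gamma2-C\sqrt\epsilon-C\big(A^{-1}+\epsilon\big)\log N\Big).
\end{align*}
Take $A=C\gamma^{-1}\log N$ large enough. By our assumption on $\nu$, the bracket is at least
$\gamma/4$. So $\log(A+Np_{s,i})$ has drift at least $\gamma^2/(C\log N)$ before time $\tau$.

This process stays in an interval of length $C\log N$. Optional stopping gives
$\E[\tau\mid p_0]\le C\gamma^{-2}\log^2N$, so $\Pr(\tau\le S\mid p_0)\ge1/2$ for some integer
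$S\le C\gamma^{-2}\log^2N$. Without conditioning, Lemma~\ref{lem:slow} gives
$\Pr(\tau\le S)\le CS\sqrt\nu/r$. Compare the two bounds and sum over $i$.
\end{proof}

In the second kind of instability no single entry grows, but $J$ has a large eigenvalue. We
show that the unstable direction then involves a large entry, where the counter noise is
substantial.

\begin{lemma}\label{lem:saddle}
For $0<\gamma\le1$, let $\mathcal B$ be the event that $p_0\in U$,
$\max_iR_i(p_0)\le1+\gamma$ and $\Lambda(p_0)>1+2\gamma$. Then
\[
\Pr(\mathcal B)\le Cl\gamma^{-4}\big(\nu/\sqrt\eta+\sqrt l\,\nu^{1/4}\big).
\]
\end{lemma}
\begin{proof}
Work on $\mathcal B$, with $J$ and $\Lambda$ evaluated at $p_0$. Let $e$ be a unit vector with
$e^\top J=\Lambda e^\top$. By \eqref{eq:J},
$(\Lambda I-D_R)e=\nabla R(p_0)^\top D_{p_0}e$. The left side has norm at least $\gamma$, so
there is an index $j$ with
\begin{equation}\label{eq:big}
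|e_j|\,p_{0,j}\ge\gamma/C .
\end{equation}

Put $\bar\beta(p_s)=\E[q_s\mid p_s]-p_s$. Lemma~\ref{lem:noise}(b) gives
$\norm{\bar\beta(p_s)-\bar\beta(p_0)}\le C\sqrt{l\eta}\,\norm{p_s-p_0}^{1/2}$. Let $\cG_s$ be
the history up to and including $q_s$, and let $\xi_s=e^\top(q_s-p_0)$. By \eqref{eq:n2},
\[
\E[\xi_{s+1}\mid\cG_s]=\Lambda\xi_s+\kappa+\rho_s,
\]
where $\kappa=e^\top(F(p_0)+\alpha\one/N+\bar\beta(p_0)-p_0)$ depends only on $p_0$, and
\[
\rho_s=e^\top\E\big[F(g_s)-F(p_0)-J(g_s-p_0)+\bar\beta(p_{s+1})-\bar\beta(p_0)\mid\cG_s\big].
\]
By \eqref{eq:taylor}, \eqref{eq:n1} and Lemma~\ref{lem:slow},
\[
\E[|\rho_s|\one_{\mathcal B}]\le C(s+1)^2\big(\nu+\sqrt{l\eta}\,\nu^{1/4}\big).
\]
Since $\E|\xi_s|\le C$ and $\Lambda>1+2\gamma$, we can solve the recursion backward from
infinity:
\[
\xi_0+\frac\kappa{\Lambda-1}=-\sum_{s\ge0}\Lambda^{-s-1}\E[\rho_s\mid\cG_0].
\]
It follows that
\begin{equation}\label{eq:upper}
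\E\Big[\Big|\xi_0+\frac\kappa{\Lambda-1}\Big|\one_{\mathcal B}\Big]
\le C\gamma^{-3}\big(\nu+\sqrt{l\eta}\,\nu^{1/4}\big).
\end{equation}

Now we bound the same quantity from below. We may assume $l\gamma^{-4}\nu/\sqrt\eta\le1/C'$
with $C'$ a sufficiently large power of $M$. As $\nu\ge l\eta$ and $\nu\ge1/N$, this and
\eqref{eq:big} imply that the count $n=Np_{0,j}-\alpha$ is at least $Np_{0,j}/2$ and satisfies
the hypotheses of Lemma~\ref{lem:noise}(c). Condition on $p_0$ and on all entries of $q_0$
other than $j$. By that lemma, the conditional mean of $|\xi_0+\kappa/(\Lambda-1)|$ is at least
$|e_j|n\sqrt\eta/(48lN)\ge\gamma\sqrt\eta/(Cl)$. Comparing with \eqref{eq:upper} finishes the
proof.
\end{proof}

\subsection{Comparison with the exact chain}

At all remaining points, the exact chain moves slowly. Let $\bar p_s$ and $\bar g_s$ describe
the exact chain started at $\bar p_0=p_0$.

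\begin{lemma}\label{lem:stable}
Let $\mathcal S$ be the event that $p_0\in U$ and that $\Lambda(p_0)$ and all $R_i(p_0)$ are at
most $1+2/T$. Then $\E[\norm{\bar p_T-p_0}\one_{\mathcal S}]\le CT^4\sqrt\nu$.
\end{lemma}
\begin{proof}
Work on $\mathcal S$ and put $u_s=\bar p_s-p_0$. By \eqref{eq:taylor},
$\norm{u_{s+1}-Ju_s}\le\omega_s+C\norm{u_s}^2$, where
\[
\omega_s=\norm{F(p_0)-p_0}+\norm{\bar p_{s+1}-F(\bar g_s)}
+C\norm{\bar g_s-\bar p_s}+C\norm{\bar g_s-\bar p_s}^2 .
\]
Let $\omega=\sum_{s<T}\omega_s$. Lemma~\ref{lem:slow}, \eqref{eq:n1} and \eqref{eq:n2} give
$\E\omega\le CT\sqrt\nu$. By Lemma~\ref{lem:jac}, $\norm{J^s}\le CT$ for $s\le T$. So for some
$1\le C_1\le C$ and all $1\le s\le T$,
\[
\norm{u_s}\le C_1T\big(\omega+T\max_{r<s}\norm{u_r}^2\big).
\]
If $4C_1^2T^3\omega\le1$, induction gives $\norm{u_s}\le2C_1T\omega$ for $s\le T$. Otherwise
$\norm{u_T}\le2\le8C_1^2T^3\omega$. In both cases $\norm{u_T}\le CT^3\omega$.
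\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
Consider the Gibbs sampler or SEM on an $M$-regular model, sketched with any of the three update
rules. Suppose $\delta\le2l(b-1)^{2/3}$. Then for every $N\ge3$ and $T\ge1$,
\[
W(\mu_\psi,\mu_\psi P^T)\le Cl^2T^4(b-1)^{1/6}\log N,
\]
and consequently
\[
W(\mu_\psi,\mu)\le d(T)+Cl^2T^4(b-1)^{1/6}\log N .
\]
Here $C$ is at most a fixed power of $M$.
\end{theorem}
\begin{proof}
If $N\le\eta^{-2/3}$, the first bound follows from Theorem~\ref{thm:tv}. Otherwise
$\nu\le4l\eta^{2/3}$. Take $\gamma=1/T$. Lemmas~\ref{lem:slow}, \ref{lem:boundary} and
\ref{lem:saddle} bound the probability that $\mathcal S$ fails, and Lemma~\ref{lem:stable}
handles $\mathcal S$. Hence
\begin{align*}
W(\mu_\psi,\mu_\psi P^T)\le C\,\E\norm{\bar p_T-p_0}
&\le CT^4\big(\sqrt\nu\log^2N+l\nu/\sqrt\eta+l^{3/2}\nu^{1/4}\big)\\
&\le Cl^2T^4\big(\eta^{1/3}\log^2N+\eta^{1/6}\big).
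\end{align*}
This proves the first bound if $\eta^{1/6}\log N\le1$, and otherwise it follows from $W\le2$.
The second bound is the triangle inequality.
\end{proof}

\begin{corollary}\label{cor:bits}
Suppose $d(T)\le\epsilon<1$. There are parameters for the correlated or conservative sketch for
which $W(\mu_\psi,\mu)\le2\epsilon$, each counter has
\[
m=O\big(\log\log N+\log(MT/\epsilon)\big)
\]
bits, and the whole sketch has $O(KVm^2)$ bits.
\end{corollary}
\begin{proof}
Take $\eta=(\epsilon/(MT\log N))^A$ for a large absolute constant $A$. Take $w=2V$ and
$l=\lceil\log_2(KV/\eta)\rceil$, and stop the counters as in Lemma~\ref{lem:coll}. Then
$\delta\le3\eta/2$, $l=O(m)$ and $l^2\eta^{1/6}\le C\eta^{1/7}$. Apply
Theorem~\ref{thm:main}.
\end{proof}

An exact table takes order $KV\log N$ bits. So for fixed $M$ and $\epsilon$, the saving is
exponential in each counter whenever the exact chain mixes in polylogarithmic time.

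\subsection{Examples}\label{sec:examples}

Proofs for the following examples are in Appendices~\ref{app:reg} and \ref{app:land}.

\paragraph{Example 1: Topic models.}
Let $z_j$ assign a topic to each token of document $j$. Suppose that changing one topic changes
the prior $a_j$ by a factor of at most $B$, and that each word makes up at least a fraction $f$
of the corpus. The model is then $M$-regular with $M$ polynomial in $K$, $L$, $B$, $1/f$,
$\alpha$ and $1/\alpha$. No assumption is made on how the corpus was generated. This covers the
running example of \citet{TTW}, in which each token independently gets a topic from a fixed
positive vector. It also covers LDA \citep{LDA} with document proportions integrated out, where
$B=1+L/\alpha_0$ for a symmetric Dirichlet$(\alpha_0)$ prior on the proportions. Pachinko
allocation \citep{PAM} is covered in the same way.

\paragraph{Example 2: Clustering.}
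Let $z_j$ assign one component to a whole document, with fixed positive prior weights. Suppose
that all documents have length $L$ and each of the $V^L$ strings has frequency at least $f$.
The model is again regular with $M$ independent of $N$.

\paragraph{Example 3: No spurious maxima.}
A condition on the likelihood can replace the mixing hypothesis. In Example 1, take one document
length and one label-invariant prior. Let $N\to\infty$ with the frequencies of all documents
converging, and let $\Phi_\infty$ and $F_\infty$ be the limits of $\Phi$ and $F$.

\begin{corollary}\label{cor:land}
Suppose $\Phi_\infty$ has a unique maximizer up to relabeling. Suppose that at every other fixed
point of $F_\infty$, including those with zero entries, the Jacobian has an eigenvalue greater
than $1$. Take the Gibbs sampler with $b-1=(\log N)^{-5}$, $l=O(\log\log N)$ and
$\delta\le2(b-1)$. Then $W(\mu_\psi,\mu)\to0$, and each counter needs only
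$6\log_2\log N+O(1)$ bits.
\end{corollary}

Appendix~\ref{app:land} verifies the hypotheses for an LDA instance with two modes separated by
a saddle.

\section{Necessity of the Mixing Term}\label{sec:lower}

One might hope that $b-1\le(\log N)^{-A}$ suffices for every regular model. This is false even
for the running example of \citet{TTW}.

\begin{theorem}\label{thm:lower}
Let $K=V=2$ and $\alpha=1$, with one-token documents, uniform topic weights, and $n=N/2$ copies
of each word. The exact Gibbs sampler has $d(T)\le e^{-N}$ for some $T=O(N^5)$. Yet for
correlated or conservative counters with $\eta\to0$, $N\eta\to\infty$ and $\delta=o(\eta)$,
\[
\liminf W(\mu_\psi,\mu)\ge1/8 .
\]
\end{theorem}

Taking $\eta=N^{-1/2}$, $w=4$ and $l$ of order $\log N$ shows that $T^4$ in
Theorem~\ref{thm:main} cannot be replaced by $T^{o(1)}$. On this model, convergence as $b\to1$
requires $N\eta=O(1)$, and hence counters of $\log_2N-O(1)=\Omega(\log T)$ bits. Any counter
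with $b\le2$ needs $\Omega(\log\log N)$ bits to reach $N$. So the dependence of $m$ on both $N$
and $T$ in Corollary~\ref{cor:bits} is optimal for these counters, up to a constant factor.

\begin{proof}
\emph{The exact equilibrium.} Write $(i,j)=(c_{11},c_{12})\in\{0,\dots,n\}^2$. Integrating out
$\theta$ gives $\mu(i,j)\propto\binom{2n+2}{i+j+1}$. Thus $(i+j)/n\to1$ in probability, $i/n$ is
asymptotically uniform, and $\E_\mu\min_{k,v}c_{kv}/N\to1/8$. The minimum is $1$-Lipschitz, so
it suffices to show that its mean under $\mu_\psi$ tends to $0$.

\emph{The sketched equilibrium.} Let $Y(x)=\log(x_{11}x_{22}/(x_{12}x_{21}))$. In this model $F$
only rescales rows and columns, so $Y(F(x))=Y(x)$. Fix a smooth $h$ with compact support, and
let $A=h\circ Y$. Near $U$ the row and column sums are bounded above and away from zero, and
there a bound on $|Y|$ keeps every entry away from zero. So $A$ is bounded, and its first three
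derivatives are bounded near $U$. By \eqref{eq:n2} and stationarity,
\[
\E A(p_0)=\E A(p_1)+O(\delta)=\E A(F(g_0))+o(\eta)=\E A(g_0)+o(\eta).
\]
Given $p_0$, the entries of $g_0-p_0$ are independent, with mean zero and variance
$\eta p_{0,kv}^2/2+O(1/N)$. We claim that their third absolute moments are $o(\eta)$. The Gamma
noise contributes $O(N^{-3/2})$. For the counters we use the inequality of
\citet[Theorem 21.1]{Burk}: for a martingale $Z$ with steps $D_u$,
\[
\E|Z_m|^3=O\Big(\E\big(\textstyle\sum_u\E[D_u^2\mid\text{past}]\big)^{3/2}+\sum_u\E|D_u|^3\Big).
\]
A step taken from counter value $X$ has conditional second moment $\eta\phi(X)$ and conditional
third absolute moment at most $1+(1+\eta\phi(X))^2$. As $\E\phi(X_u)^2\le2N^2$ for $u\le N$, we
get $\E|Z_m/N|^3=O(\eta^{3/2}+(\eta+1/N)^2)=o(\eta)$ for $m\le N$, as claimed.

Since $\sum_{k,v}x_{kv}^2\partial_{kv}^2A(x)=4h''(Y(x))$ and $\Pr(p_0\notin U)=O(1/N)$, Taylor's
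formula gives
\[
\E A(g_0)-\E A(p_0)=\eta\,\E h''(Y(p_0))+o(\eta).
\]
Therefore $\E h''(Y(p_0))\to0$ for every such $h$. Any vague limit of the laws of $Y(p_0)$ is a
finite measure on $\mathbb R$ with zero second derivative, so it vanishes. Thus
$|Y(p_0)|\to\infty$ in probability, and the smallest entry of $p_0$ tends to $0$.

\emph{Mixing.} The exact chain on $(i,j)$ is a marginal of a two-block Gibbs sampler, so it is
reversible with nonnegative spectrum. Neighboring grid points differ by one in two Gamma shapes.
By \eqref{eq:gamma}, their transition laws are within $2(\sqrt2-1)<5/6$ in total variation. So
if neighbors $x\in S$ and $x'\notin S$ lie across a cut, then $P(x,S^c)+P(x',S)\ge1/6$. By
reversibility, the stationary flow across the cut is at least $\min\{\mu(x),\mu(x')\}/12$.

Join the heaviest points of $S$ and $S^c$ by moving each to the line $i+j=n$ and zigzagging
along it. On this path, $\mu$ is at least half its smaller value at the endpoints. The
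conductance is therefore at least $1/(24(n+1)^2)$. The spectral gap is at least half the squared
conductance, and the total variation distance after $T$ steps is at most
$e^{-T\cdot\mathrm{gap}}/\min\mu$ \citep[Chapters 12 and 13]{LP}. Since
$\log(1/\min\mu)=O(N)$, the claim follows.
\end{proof}

\section{Conclusion}

Approximate counters preserve the equilibrium of a sampler even when their noise is far larger
than the sampler's own. For regular models, the number of bits required is governed by
$\log\log N$ and the logarithm of the mixing time, and both terms are needed. The exponents in
Theorem~\ref{thm:main} are not optimized, and they are too large to guide the choice of $b$ in
practice. It remains open to obtain such a bound for hash ranges much smaller than the
vocabulary, and for samplers that carry per-document proportions from one sweep to the next.

\appendix

\section{Regularity of the Examples}\label{app:reg}

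\paragraph{Topic models.}
Normalize each prior $a_j$ to sum to $1$. A document with words $v_1,\dots,v_m$ has likelihood
$\pi(\theta)=\sum_za(z)\prod_t\theta_{z_tv_t}\le1$. Put $\sigma_v=\sum_k\theta_{kv}\le K$.

Given the other topics, token $t$ takes topic $k$ with posterior probability at least
$\theta_{kv_t}/(BK)$. So $F_{kv}\ge f\theta_{kv}/(BK)$, and the row sums of $F$ are at least
$f/(BK)$. Its column sums are at least $f$. Within $\ell_1$ distance $f/(2BK)$ of the range of
$F$, the row sums therefore lie in $[f/(2BK),2]$, and $\sigma_v\ge f/4$.

Under the prior, each topic has conditional probability at least $1/(BK)$. Hence
$\pi\ge\prod_t\sigma_{v_t}/(BK)$, and $|\cL|\le\log(4BK/f)$ on this neighborhood. Write
$z^{t\to k}$ for $z$ with its $t$th topic set to $k$. Then
\[
a(z^{t\to k})\le\frac B{\sigma_{v_t}}\sum_{k'}a(z^{t\to k'})\,\theta_{k'v_t}.
\]
Applying this at each differentiated position shows that every partial derivative of $\pi$ of
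order $r$ lies between $0$ and $(4mB/f)^r\pi$. So the derivatives of $\Phi$ up to order three
are polynomially bounded. The bounds for $\cL$ and $R$ follow by the chain rule, and $V\le1/f$.

\paragraph{Clustering.}
Let $\tau_k$ be the prior weights. A string has likelihood
$\pi(\theta)=\sum_k\tau_k\prod_t\theta_{kv_t}\le1$. Summing over all strings shows that the
$k$th row sum of $F$ is at least $f\tau_k$. For each string, some component $k$ has posterior
probability at least $1/K$, so $F_{kv}\ge f/(KL)$ for every word $v$ in it. On a neighborhood of
the range of $F$ whose radius does not depend on $N$, we thus have
$\pi\ge(f/(4KL))^L\min_k\tau_k$ for every string. Since $\pi$ is a fixed polynomial, the
required bounds follow.

\section{Likelihoods without Spurious Maxima}\label{app:land}

\begin{proof}[Proof of Corollary~\ref{cor:land}]
Consider the compact set of nonnegative matrices that satisfy the row and column sum bounds of
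Appendix~\ref{app:reg}. On it, $F$ is smooth, and it converges to $F_\infty$ uniformly together
with its first derivatives. With the stated parameters, the bounds in Lemmas~\ref{lem:slow},
\ref{lem:boundary} and \ref{lem:saddle} tend to zero for each fixed $\gamma$. The spectral
radius is continuous, so every limit of the laws of $p_0$ is supported on fixed points of
$F_\infty$ with spectral radius at most $1$. By hypothesis, these belong to the finite orbit of
count matrices associated with the maximizer.

The posterior density of $\theta$ is proportional to the prior times $e^{N\Phi}$. We have
$\Phi\to\Phi_\infty$ uniformly where $\min_v\sigma_v$ is bounded below, and
$\Phi\le f\log\min_v\sigma_v$ where this minimum is below $1$. So the posterior of $\theta$
concentrates at the maximizers, and by \eqref{eq:n2} that of $c/N$ concentrates on the same
orbit. Both equilibria are label-invariant, so both converge to the uniform law on the orbit.
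The number of bits is given by Lemma~\ref{lem:coll}.
\end{proof}

\paragraph{An instance.}
Take LDA with $K=V=L=2$ and $\alpha_0=1/2$, and code the words as $\pm1$. Let the document
$(v_1,v_2)$ have limiting frequency $(1+v_1v_2/4)/4$. Write the two topic means as $u\pm y$,
where $|u|+|y|\le1$, and put $s=u^2+y^2/2$. The model gives this document probability
$(1+u(v_1+v_2)+sv_1v_2)/4$. So $\Phi_\infty$ is strictly concave in $(u,s)$, with its maximum at
$(0,1/4)$. The maximizers are $u=0$, $y=\pm1/\sqrt2$, and they differ by relabeling.

Interior fixed points are critical points of $\Phi_\infty$. If $y\ne0$, then $(u,s)$ are local
coordinates, so the point is a maximizer. If $y=0$, then $u=0$. Near that point, the first token
takes topic $1$ with posterior probability $(1+y(v_1+v_2/2))/2+O(y^2)$ along $u=0$. Hence EM
multiplies $y$ by $9/8$ to first order, and $9/8$ is an eigenvalue.

Finally, consider a boundary fixed point $x$. We have $R_i=1$ where $x_i>0$, and by
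\eqref{eq:J}, $R_i$ is an eigenvalue where $x_i=0$. If no eigenvalue exceeded $1$, then
$\Phi_\infty$ would have nonpositive derivative in every feasible direction. But on the boundary
$s\ge1/3$, and $s<1$ because the column sums are positive. Convexity of $t\mapsto1/t$ gives
\[
\frac d{dt}\Phi_\infty(tu,ty)\Big|_{t=1}\le\frac{s(1/4-s)}{1-s^2}<0 .
\]
So moving toward the origin increases $\Phi_\infty$ at a positive rate, a contradiction. The
hypotheses of Corollary~\ref{cor:land} therefore hold.

\end{document}
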